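\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\AUROC}{AUROC}

\title{\textbf{Optimal Detection of Adaptive Near-Minimal\\ Adversarial Attacks via Logit Smoothing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Carlini--Wagner (CW) attack fools a neural network with as small a perturbation as it can find. Rottmann et al.\ proved that this economy exposes the attack when it stops at the decision boundary. They expected it to remain visible when the attacker asks for a confident misclassification. We determine exactly how visible it is. Our attacker knows the detector, chooses the confidence freely, and may spend $1+\eps$ times the least norm that this confidence requires. For Gaussian data of growing dimension and any locally linear classifier, we find the minimax ROC curve, an optimal detector and an optimal attack. For balanced classes the minimax AUROC is $1-\frac1\pi\arcsin(w(\eps)/v)$, where $v$ is the variance of the logit and $w(\eps)$ is an explicit function of its Hermite spectrum. For random ReLU networks of any fixed depth, and for a deterministic class with one hidden layer, this value tends to $1$ as $\eps\to0$. The CW attack is therefore detected at every confidence. For smooth activations the value stays bounded away from $1$. Complete invisibility is possible exactly from a threshold $\eps_*$ on, and for random ReLU networks this threshold grows like the square root of the depth.
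\end{abstract}

\section{Introduction}

The prediction of a deep neural network can be changed by a perturbation that is tiny compared with the input \cite{Szegedy,Goodfellow}. The attack of Carlini and Wagner (CW) \cite{CW} searches for the smallest such perturbation. A confidence parameter lets the attacker prescribe how far behind the decision boundary the result should lie. An attack is \emph{adaptive} if it is designed with knowledge of the defense. Adaptive attacks have defeated many detectors, often at the price of a somewhat larger perturbation \cite{CW2,Adaptive}. This paper computes that price.

\subsection{Defense Methods}

Adversarial training \cite{Madry} and randomized smoothing \cite{Cohen} replace the classifier by a more robust one. Defenses that involve noise are in turn attacked by following the gradient of the noise-averaged network \cite{EOT,Salman}. In our setting the classifier is fixed and remains vulnerable. Nevertheless, averaging over noise will turn out to be optimal for both players.

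\subsection{Detection Methods}

The \emph{counter attack} \cite{Worzyk,Zhou} attacks a suspicious input once more and raises an alarm if a very small perturbation succeeds. Rottmann, Maag, Peyron, Kreji\'c and Gottschalk \cite{Rottmann} gave it a mathematical foundation. They showed, under suitable assumptions, that a successful CW attack converges to the decision boundary and that the area under the ROC curve (AUROC) of the counter attack tends to $1$. Their explanation is that the optimality of the attack is what betrays it. They make no claim about adaptive attackers, and they leave the confidence parameter open, with the expectation that efficiency remains noticeable there.

A second family of detectors uses noise as a probe. Roth, Kilcher and Hofmann \cite{Roth} threshold the mean change of the logits under random noise, and \cite{Yu} combines a noise test with a counter attack. Both were bypassed by adaptive attacks \cite{Hosseini,Adaptive}. A third family measures the distance from the data manifold \cite{Jha}.

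\subsection{Our Contribution}

We turn the principle of \cite{Rottmann} into a game and solve it. An attack is \emph{$\eps$-efficient} if its norm is at most $1+\eps$ times the least norm needed for the confidence it reaches. It may be adaptive, randomized and computationally unbounded. For Gaussian data, in the limit of large dimension, we prove the following.

\begin{itemize}
\item The logit of any locally linear classifier splits as $f=S+N$ into two asymptotically independent Gaussian parts. No $\eps$-efficient attack can raise $S$. One such attack resamples $N$ and leaves no other trace, in the sense of total variation. This yields the entire minimax ROC curve and the exact threshold $\eps_*$ of invisibility (Theorem~\ref{thm:main}). The same splitting solves the game with a fixed norm budget and a fixed logit gain (Corollary~\ref{cor:budget}).
\item For random ReLU networks with $L$ hidden layers, the minimax AUROC is $1-(16+o(1))\eps/(L^2v)$ as $\eps\to0$, where $v$ is the variance of the logit. A similar law holds for one hidden layer under deterministic conditions on the weights (Theorem~\ref{thm:nets}). This confirms the expectation of \cite{Rottmann} for these networks, although the counter attack itself can be reduced to guessing (Proposition~\ref{prop:cw}).
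\item For smooth activations the principle fails. However small $\eps>0$ is, an $\eps$-efficient attack keeps every detector a fixed distance away from AUROC $1$.
\item Depth makes invisibility expensive. For random ReLU networks, $\eps_*\approx0.121$ if $L=1$, and $1+\eps_*\asymp\sqrt L$ in general.
\end{itemize}

For random networks, the error rates guaranteed by our detector hold for arbitrary data on the sphere and for all $\ell_p$ attacks with $2\le p\le\infty$ (Appendix~\ref{app:ext}).

\subsection{Related Work}

Our detector is a relative of the noise test of \cite{Roth}, and our attack is a relative of those in \cite{EOT,Salman,Hosseini}. What is new here is the choice of smoothing and the proof that the two form a saddle point among all detectors and all efficient attacks. We are not aware of an earlier exact solution of an adaptive detection game for nonlinear networks.

Pal and Vidal \cite{PalVidal} found an equilibrium for locally linear classifiers in a different game, in which the defender adds a perturbation that does not depend on the input. Adversarial testing and classification have general descriptions by optimal transport \cite{BarniTondi,Bhagoji}, which leave a high-dimensional transport problem to be solved. The works \cite{MPV,Smirnov,Huang} study when data-dependent perturbations of a Gaussian vector can be detected. There the perturbations come from a fixed set and no classifier is involved. Tram\`er \cite{Tramer} showed that detecting all perturbations of a given size is nearly as hard as robust classification. Our results are consistent with this, since inefficient attacks escape.

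Local linearity was proposed as the cause of adversarial examples in \cite{Goodfellow} and established for random networks in \cite{Daniely,BBC,MW}. We use it in the form of \cite{BBC}. Our proof follows the pattern of least favorable pairs in robust testing \cite{HuberStrassen}. Its central limit step is the integration by parts argument of \cite{Chatterjee,NP}.

\section{Detection by Logit Smoothing}

All objects depend on the input dimension $n$, and limits are taken as $n\to\infty$ unless stated otherwise. We write $\norm{\cdot}$ for the Euclidean and the operator norm. A random quantity is $o_P(1)$ if it tends to zero in probability and $O_P(1)$ if it is bounded in probability. The standard normal distribution function is $\Phi$, and $\varphi_w$ is the density of $\mathcal N(0,w)$.

A clean input is $X\sim\mu=\mathcal N(0,\Sigma)$ with $0\prec\Sigma\preceq I_n$. There are two classes, and the prediction is the sign of the logit $f:\R^n\to\R$. We write $X^-$ and $X^+$ for independent samples from $\mu$ conditioned on $f<0$ and on $f>0$, respectively. For a Lipschitz function $g$ put
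\[
\omega_R(g,x)=\sup\norm{\nabla g(y)-\nabla g(y')},
\]
where $y,y'$ range over the points of differentiability in the open ball $B(x,R)$. A sequence $g=g_n$ is \emph{locally linear} if its Lipschitz constants are bounded and $\E\,\omega_R(g,X)\to0$ for every fixed $R$. Locally linear sequences form a vector space. They may be far from linear globally: for $\Sigma=I$, two samples are at distance of order $\sqrt n$.

We use standard facts on the Ornstein--Uhlenbeck semigroup, see \cite{Bogachev}. It is given by
\[
P_tg(x)=\E\,g(E_tx+C_t\xi),\qquad E_t=e^{-t\Sigma^{-1}},\quad C_t=\big(\Sigma(I-E_t^2)\big)^{1/2},\quad \xi\sim\mathcal N(0,I).
\]
It preserves $\mu$, and $P_t=e^{-tH}$ with $Hg=-\Delta g+x^T\Sigma^{-1}\nabla g$. Integration by parts gives $\E[g\,Hh]=\E[\nabla g\cdot\nabla h]$, where functions without an argument are evaluated at $X$. The Hermite expansion reads $f-\E f=\sum_\lambda f_\lambda$ with $Hf_\lambda=\lambda f_\lambda$ and $\lambda\ge1$. The \emph{spectrum} of $f$ is the measure
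\[
\nu_n=\sum_\lambda\lambda\,\E[f_\lambda^2]\,\delta_\lambda ,
\]
whose total mass is $\E\norm{\nabla f}^2$. Throughout this section we assume:
\begin{itemize}
\item[(A1)] $f$ is locally linear.
\item[(A2)] $\E f\to m\in\R$, and $\nu_n$ converges weakly on the compact interval $[1,\infty]$ to a probability measure $\nu$ with $q:=\nu(\{\infty\})<1$.
\end{itemize}
It follows that $\Var f\to v:=\int\lambda^{-1}d\nu>0$. Assumption (A2) is essentially a normalization. It holds along a subsequence whenever $\E\norm{\nabla f}^2=1$, $\E f$ is bounded and $\Var f$ stays away from zero.

\subsection{The CW Attack and Efficient Attacks}

With penalty parameter $a$ and confidence $\eta\ge0$, the $\ell_2$ CW attack on a point $x$ with $f(x)<0$ minimizes
\begin{equation}\label{eq:cw}
y\mapsto\norm{y-x}^2+a\max\{\eta-f(y),0\}.
\end{equation}
We allow a much larger class. An \emph{attack} is any possibly randomized measurable map $X^-\mapsto Y$ such that $P(f(Y)\ge0)\to1$ and $f(Y)=O_P(1)$. Clean logits are $O_P(1)$, so larger confidences would be conspicuous by themselves. The attack is \emph{$\eps$-efficient} if
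\begin{equation}\label{eq:eff}
\norm{Y-X^-}\le(1+\eps)\,\dist\big(X^-,\{f\ge f(Y)\}\big)+o_P(1).
\end{equation}

The defender has to tell $Y$ from a clean input $X^+$ of the same predicted class. A \emph{detector} is any measurable function $D:\R^n\to\R$, with small values indicating an attack. Its quality is $\AUROC(D(Y),D(X^+))$, where
\[
\AUROC(U,U')=P(U<U')+\tfrac12P(U=U')\qquad\text{for independent }U,U'.
\]
A \emph{test} is a measurable function $\psi:\R^n\to[0,1]$. Its false positive rate is $\E\psi(X^+)$ and its detection rate is $\E\psi(Y)$.

\subsection{The Smoothed Logit and the Flow Attack}

For $\theta\ge0$ let $J_k=\int(\theta+\lambda)^{-k}d\nu(\lambda)$, and define
\begin{equation}\label{eq:par}
1+\eps(\theta)=\frac{\sqrt{J_2}}{J_1},\qquad c=\frac{J_1}{J_1-\theta J_2},\qquad w=cJ_1 .
\end{equation}
Here $J_1-\theta J_2=\int\lambda(\theta+\lambda)^{-2}d\nu>0$. Thus $c\ge1$, and
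\begin{equation}\label{eq:id}
c\,\theta J_2=(c-1)J_1 .
\end{equation}
The Cauchy--Schwarz inequality gives $w\le v$ and $\frac{d}{d\theta}\log(1+\eps(\theta))=J_2/J_1-J_3/J_2\le0$. For $\theta>0$ both inequalities are strict, unless the restriction of $\nu$ to $[1,\infty)$ is a single atom. As $\theta$ runs from $0$ to $\infty$, the value $\eps(\theta)$ decreases from
\[
\eps_*=\frac{(\int\lambda^{-2}d\nu)^{1/2}}{\int\lambda^{-1}d\nu}-1\qquad\text{to}\qquad\eps_\infty=\frac1{\sqrt{1-q}}-1 .
\]
In the case of a single atom these two numbers coincide. To $\eps\in(\eps_\infty,\eps_*)$ we associate the unique $\theta$ with $\eps(\theta)=\eps$, and to $\eps\ge\eps_*$ we associate $\theta=0$. This defines $w=w(\eps)$, with $0<w<v$ in the first range and $w=v$ in the second.

The \emph{smoothed logit} $G$ and the two parts of $f$ are
\begin{equation}\label{eq:SN}
G=\int_0^\infty e^{-\theta t}P_t(f-\E f)\,dt,\qquad N=c\,(f-\E f-\theta G),\qquad S=f-N .
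\end{equation}
Our detector is $S$. For $\theta>0$ it can be written as
\[
S(y)=f(y)+c\,\E\big[f(E_\tau y+C_\tau\xi)-f(y)\big],
\]
where $\tau$ is exponential with rate $\theta$. Thus $S$ corrects the logit by $c$ times its mean change under noise of random strength. It needs no gradients.

Let $(T_t)_{t\in\R}$ be the flow of the vector field $\nabla G/J_1$. Given $x$ with $f(x)<0$, the \emph{flow attack} draws a confidence $\eta$ from the density
\begin{equation}\label{eq:conf}
\pi(\eta\mid s)=\frac{\varphi_w(\eta-s)\,\one\{\eta>0\}}{\Phi(s/\sqrt w)},\qquad s=S(x),
\end{equation}
and returns $T_{\eta-f(x)}(x)$.

Finally we describe the limit experiment. Let $S_\infty\sim\mathcal N(m,v-w)$ and $N_\infty\sim\mathcal N(0,w)$ be independent, and put $F=S_\infty+N_\infty$. Let $S^-$ and $S^+$ have the law of $S_\infty$ given $F<0$ and given $F>0$, respectively. We define
\[
A(\eps)=\AUROC(S^-,S^+).
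\]
By Bayes' rule, the law of $S^-$ has the following strictly decreasing density with respect to the law of $S^+$:
\begin{equation}\label{eq:r}
r(s)=\frac{P(F>0)}{P(F<0)}\cdot\frac{\Phi(-s/\sqrt w)}{\Phi(s/\sqrt w)} .
\end{equation}

\subsection{Theoretical Considerations}

We first show that smoothing preserves local linearity.

\begin{lemma}\label{lem:smooth}
Let $g$ be locally linear with $\E g=0$, and let $\theta\ge0$. Then $h=\int_0^\infty e^{-\theta t}P_tg\,dt$ is locally linear. It is of class $C^2$ with bounded Hessian, and $(\theta+H)h=g$ holds pointwise.
\end{lemma}

\begin{proof}
Let $\Lambda$ bound the Lipschitz constant of $g$. We have $\norm{E_t}\le e^{-t}$, and $\norm{C_t^{-1}E_t}\le(2t)^{-1/2}$ because $s(e^{2t/s}-1)\ge2t$ for every eigenvalue $s$ of $\Sigma$. Moreover,
\[
\nabla P_tg(x)=E_t\,\E[\nabla g(E_tx+C_t\xi)],\qquad
\nabla^2P_tg(x)=E_t\,\E[\nabla g(E_tx+C_t\xi)\,\xi^T]\,C_t^{-1}E_t .
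\]
Hence $\norm{\nabla P_tg}\le\Lambda e^{-t}$ and $\norm{\nabla^2P_tg}\le\Lambda e^{-t}(2t)^{-1/2}$. Both bounds are integrable in $t$, and $P_tg$ is smooth and centered. So $h$ is well defined and $C^2$, with bounded first and second derivatives. The identity $(\theta+H)h=g$ holds in $L^2(\mu)$, and therefore pointwise by continuity.

The map $y\mapsto E_ty+C_t\xi$ is a contraction, so the gradient formula gives $\omega_R(P_tg,x)\le e^{-t}\,\E\,\omega_R(g,E_tx+C_t\xi)$. We integrate over $x\sim\mu$ and over $t$ and obtain $\E\,\omega_R(h,X)\le\E\,\omega_R(g,X)$.
\end{proof}

In particular $G$, $S$ and $N$ are locally linear, $N=cHG$, and each $T_t$ is a $C^1$ diffeomorphism. The next lemma shows that local linearity determines the global statistics of a function.

\begin{lemma}\label{lem:clt}
Let $g,h$ be locally linear. Then $\nabla g\cdot\nabla h-\E[\nabla g\cdot\nabla h]\to0$ in $L^1(\mu)$. If $\Var g\to s^2$, then $g(X)-\E g$ converges in law to $\mathcal N(0,s^2)$.
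\end{lemma}

\begin{proof}
Let $M$ be a median of $\norm{\nabla g(X)}$. By Gaussian isoperimetry and $\Sigma\preceq I$, the open $R$-neighborhoods of $\{\norm{\nabla g}\le M\}$ and of $\{\norm{\nabla g}\ge M\}$ both have measure at least $1-e^{-R^2/2}$. On their intersection, $|\norm{\nabla g(x)}-M|\le\omega_R(g,x)$. Gradients are uniformly bounded and $R$ is arbitrary, so $\norm{\nabla g}^2-M^2\to0$ in $L^1(\mu)$. This proves the first claim for $h=g$, and polarization gives the general case.

For the second claim assume $\E g=0$. Lemma~\ref{lem:smooth} provides a locally linear $h$ with $Hh=g$. Then $\E[\nabla h\cdot\nabla g]=\E g^2\to s^2$. The characteristic function $\chi(t)=\E e^{itg}$ therefore satisfies
\[
\chi'(t)=i\,\E[e^{itg}Hh]=-t\,\E[e^{itg}\,\nabla g\cdot\nabla h]=-ts^2\chi(t)+o(1),
\]
locally uniformly in $t$. Hence $(e^{s^2t^2/2}\chi(t))'\to0$ locally uniformly, and $\chi(t)\to e^{-s^2t^2/2}$.
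\end{proof}

We collect some consequences. The Hermite expansion gives $\E[\nabla f\cdot\nabla G]=\int(\theta+\lambda)^{-1}d\nu_n$ and $\E\norm{\nabla G}^2=\int(\theta+\lambda)^{-2}d\nu_n$. Also $\nabla S=c\theta\nabla G-(c-1)\nabla f$. By Lemma~\ref{lem:clt} and \eqref{eq:id}, we have in $L^1(\mu)$
\begin{equation}\label{eq:gram}
\norm{\nabla f}^2\to1,\qquad\nabla f\cdot\nabla G\to J_1,\qquad\norm{\nabla G}^2\to J_2,\qquad\nabla S\cdot\nabla G\to0 .
\end{equation}
Since $N=cHG$, integration by parts yields $\Cov(S,N)\to0$ and $\Cov(f,N)\to cJ_1=w$. Applying Lemma~\ref{lem:clt} to all linear combinations of $S$ and $N$, we obtain
\begin{equation}\label{eq:law}
(S(X),N(X))\to(S_\infty,N_\infty)\quad\text{and}\quad S(X^\pm)\to S^\pm\qquad\text{in law.}
\end{equation}
Both classes have positive limiting probability. Hence statements of type $o_P$ or $O_P$ about $X$ carry over to $X^\pm$.

If $g$ is locally linear and $Y$ is any random point with $\norm{Y-X}=O_P(1)$, then the definition of $\omega_R$ gives
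\begin{equation}\label{eq:lin}
g(Y)-g(X)=\nabla g(X)\cdot(Y-X)+o_P(1),
\end{equation}
no matter how $Y$ depends on $X$. For a random level $\eta=O_P(1)$ with $\eta\ge f(X)$, it follows that
\begin{equation}\label{eq:dist}
\dist(X,\{f\ge\eta\})=\eta-f(X)+o_P(1).
\end{equation}
Indeed, for every $\delta>0$, a step of length $\eta-f(X)+\delta$ in the direction $\nabla f(X)$ reaches the level with probability tending to one. The lower bound is \eqref{eq:lin} at a nearest point.

We can now prove the defender's half of the result.

\begin{lemma}\label{lem:mono}
Every random point $Y$ with $\norm{Y-X}=O_P(1)$ satisfies
\[
S(Y)-S(X)\le(c-1)\Big(\frac{\norm{Y-X}}{1+\eps(\theta)}-\big(f(Y)-f(X)\big)\Big)+o_P(1).
\]
In particular, every $\eps(\theta)$-efficient attack satisfies $S(Y)\le S(X^-)+o_P(1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:lin} and \eqref{eq:gram}, $G(Y)-G(X)\le\sqrt{J_2}\norm{Y-X}+o_P(1)$. Hence
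\begin{equation}\label{eq:mono}
S(Y)-S(X)\le c\theta\sqrt{J_2}\,\norm{Y-X}-(c-1)\big(f(Y)-f(X)\big)+o_P(1).
\end{equation}
By \eqref{eq:par} and \eqref{eq:id}, $c\theta\sqrt{J_2}=(c-1)/(1+\eps(\theta))$. The last statement follows from \eqref{eq:eff} and \eqref{eq:dist}.
\end{proof}

For the attacker's half we have to control the full $n$-dimensional law of the attacked input. We show that its likelihood ratio is asymptotically a function of $S$ alone.

\begin{lemma}\label{lem:flow}
The flow attack is $\eps(\theta)$-efficient. With $r_M=\min\{r,M\}$, its output $Y$ satisfies
\[
\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \sup_{0\le\psi\le1}\Big|\E\psi(Y)-\E\big[\psi(X^+)\,r_M(S(X^+))\big]\Big|=0 .
\]
\end{lemma}

\begin{proof}
The flow has bounded speed and $G$ is locally linear. Hence $T_t(X)=X+t\nabla G(X)/J_1+o_P(1)$ in norm, uniformly for $t$ in any bounded interval. By local linearity and \eqref{eq:gram}, with the same uniformity,
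\begin{equation}\label{eq:along}
\begin{aligned}
f(T_tX)&=f(X)+t+o_P(1),&\qquad S(T_tX)&=S(X)+o_P(1),\\
N(T_tX)&=N(X)+t+o_P(1),&\norm{T_tX-X}&=(1+\eps(\theta))|t|+o_P(1).
\end{aligned}
\end{equation}
By \eqref{eq:conf} and \eqref{eq:law}, the confidence $\eta$ converges in law to a strictly positive random variable. So the running time $t=\eta-f(X^-)$ is $O_P(1)$, and $f(Y)=\eta+o_P(1)$ is positive with probability tending to one. Efficiency now follows from \eqref{eq:along} and \eqref{eq:dist}.

Let $\varrho$ be the Lebesgue density of $\mu$. Then $\operatorname{div}(\varrho\nabla G/J_1)=-\varrho\,HG/J_1=-\varrho N/w$. By Liouville's formula, the image of $\mu$ under $T_t$ has the density
\begin{equation}\label{eq:liou}
e_t(y)=\exp\Big(\frac1w\int_0^tN(T_{-s}y)\,ds\Big)
\end{equation}
with respect to $\mu$. Therefore $Y$ has, with respect to $\mu$, exactly the density
\[
p_n(y)=\frac1{\mu(f<0)}\int_0^\infty\one\{f(T_{-t}y)<0\}\;\pi\big(f(T_{-t}y)+t\,\big|\,S(T_{-t}y)\big)\,e_t(y)\,dt .
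\]

We evaluate this at $y=X$ and abbreviate $f,S,N$ for the values at $X$. Fix $\delta\in(0,1)$, work on the event $\delta\le f\le1/\delta$, and keep only the times $t\in[f+\delta,f+1/\delta]$. By \eqref{eq:along}, the indicator equals one for all these times with probability tending to one. Uniformly in these times,
\[
\pi\big(f(T_{-t}X)+t\,\big|\,S(T_{-t}X)\big)=\frac{\varphi_w(N)}{\Phi(S/\sqrt w)}+o_P(1)
\]
and
\[
e_t(X)=e^{(tN-t^2/2)/w}+o_P(1)=\frac{\varphi_w(N-t)}{\varphi_w(N)}+o_P(1).
\]
The factors $\varphi_w(N)$ cancel. Substituting $t=f+s$, we obtain on the event above
\[
p_n(X)\ge\frac1{P(F<0)\,\Phi(S/\sqrt w)}\int_\delta^{1/\delta}\varphi_w(S+s)\,ds-o_P(1).
\]
As $\delta\to0$, the integral tends to $\Phi(-S/\sqrt w)$, locally uniformly in $S$. The limiting probability that $f$ is positive and outside $[\delta,1/\delta]$ tends to zero.

Put $\ell_n=\one\{f>0\}\,r_M(S)/\mu(f>0)$. We have shown that $(\ell_n-p_n)_+\to0$ in probability. It is bounded, so it also tends to zero in $L^1(\mu)$. Since $\E p_n=1$,
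\[
\E|p_n-\ell_n|=1-\E\ell_n+2\,\E(\ell_n-p_n)_+\longrightarrow1-\E\,r_M(S^+).
\]
The right-hand side tends to zero as $M\to\infty$, because $\E\,r(S^+)=1$.
\end{proof}

Together, the two halves solve the game.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2).
\begin{enumerate}
\item[(i)] Let $\eps_\infty<\eps<\eps_*$. Then the detector $S$ and the flow attack $Y^*$ form a saddle point: $Y^*$ is $\eps$-efficient, and for every detector $D$ and every $\eps$-efficient attack $Y$,
\[
\limsup_n\AUROC\big(D(Y^*),D(X^+)\big)\ \le\ A(\eps)\ \le\ \liminf_n\AUROC\big(S(Y),S(X^+)\big).
\]
The same holds at every point of the ROC curve. For $s\in\R$, the test $\one\{S\le s\}$ has limiting false positive rate $P(S^+\le s)$, and its detection rate against $Y$ is asymptotically at least $P(S^-\le s)$. No test whose false positive rate is asymptotically at most $P(S^+\le s)$ exceeds this detection rate against $Y^*$ in the limit.

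The value satisfies $\frac12<A(\eps)<1$. For balanced classes, $m=0$, it equals
\begin{equation}\label{eq:value}
A(\eps)=1-\frac1\pi\arcsin\frac{w(\eps)}{v}.
\end{equation}
\item[(ii)] If $\eps\ge\eps_*$, the flow attack with $\theta=0$ is $\eps$-efficient and invisible: the total variation distance between the laws of its output and of $X^+$ tends to zero.
\item[(iii)] If $\eps<\eps_\infty$, then for every $\delta>0$ there is a test whose two error rates are asymptotically at most $\delta$ against every $\eps$-efficient attack.
\end{enumerate}
In particular, an invisible $\eps$-efficient attack exists if and only if $\eps\ge\eps_*$.
\end{theorem}

\begin{proof}
(i) Since $w<v$, the variables $S^\pm$ have positive densities on $\R$. Their ratio $r$ is strictly decreasing, so $\frac12<A(\eps)<1$. The guarantees for $S$ follow from Lemma~\ref{lem:mono} and \eqref{eq:law}.

Let $\psi$ be a test with $\limsup\E\psi(X^+)\le P(S^+\le s)$. We use the pointwise bound $\psi r_M\le r(s)\psi+(r_M-r(s))_+$ in Lemma~\ref{lem:flow}, and let first $n$ and then $M$ tend to infinity. This gives
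\[
\limsup_n\E\psi(Y^*)\le r(s)P(S^+\le s)+\E\big(r(S^+)-r(s)\big)_+=\E\big[r(S^+)\one\{S^+\le s\}\big]=P(S^-\le s).
\]

Next let $D$ be a detector and put $k(y,x)=\one\{D(y)<D(x)\}+\frac12\one\{D(y)=D(x)\}$. Subscripts $1,2$ denote independent copies. Since $k(y,x)+k(x,y)=1$, symmetrization gives
\[
\E\big[r_M(S(X_1^+))\,k(X_1^+,X_2^+)\big]\le\tfrac12\,\E\max_{j=1,2}r_M(S(X_j^+)).
\]
By Lemma~\ref{lem:flow} with $\psi(y)=\E k(y,X^+)$, the limit superior of the AUROC of $D$ is at most
\[
\tfrac12\,\E\max_{j=1,2}r(S_j^+)=\E\big[r(S_1^+)\one\{S_1^+<S_2^+\}\big]=A(\eps).
\]

For $m=0$ we have $A(\eps)=4P(S_{\infty,2}-S_{\infty,1}>0,\,-F_1>0,\,F_2>0)$. The pairwise correlations of these three centered Gaussian variables are $\rho,\rho,0$, where $2\rho^2=1-w/v$. The trivariate orthant probability is $\frac18+\frac1{4\pi}\sum_{i<j}\arcsin\rho_{ij}$. Hence $A(\eps)=\frac12+\frac2\pi\arcsin\rho$. Since $2\arcsin\rho=\arccos(1-2\rho^2)$, this is \eqref{eq:value}.

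(ii) For $\theta=0$ we have $c=1$, $w=v$ and $S\equiv\E f\to m$. As $r(m)=1$, the claim is Lemma~\ref{lem:flow}.

(iii) Choose $c>1$ with $(c-1)/c\ge(1+\eps)\sqrt{1-q}$. Define $S$ and $N$ by \eqref{eq:SN} with this $c$ and a large $\theta$. Inequality \eqref{eq:mono} holds for any $c>0$, and $\theta\sqrt{J_2}\le\sqrt{1-q}$. Thus again $S(Y)\le S(X^-)+o_P(1)$ for every $\eps$-efficient attack. Moreover,
\[
\E N^2\to c^2\int\lambda(\theta+\lambda)^{-2}d\nu\le\frac{c^2}{4\theta}.
\]
As $S=f-N$ and $f(X)$ has a continuous limit law, both limiting error rates of $\one\{S\le0\}$ tend to zero as $\theta\to\infty$.
\end{proof}

Case (iii) includes detection by distance from the data manifold. For a linear logit, $q$ measures the part of the squared gradient norm that lies in directions in which the variance of the data vanishes.

The function $w$ also governs the threat model with a fixed norm budget.

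\begin{corollary}\label{cor:budget}
Fix $\kappa>0$ and $\eps>\eps_\infty$. Suppose that the attacker maps $X\sim\mu$ to a point $Y$ with $f(Y)\ge f(X)+\kappa-o_P(1)$ and $\norm{Y-X}\le(1+\eps)\kappa+o_P(1)$, and that the defender has to tell $Y$ from a fresh sample of $\mu$. Then the detector $-N$ and the attack $T_\kappa$ form a saddle point with AUROC $\Phi\big(\kappa/\sqrt{2w(\eps)}\big)$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:mono} gives $S(Y)\le S(X)+o_P(1)$; for $\eps\ge\eps_*$ this is trivial, as $S$ is constant. Hence $N(Y)\ge N(X)+\kappa-o_P(1)$, and \eqref{eq:law} gives the guarantee for $-N$. By \eqref{eq:along}, the attack $T_\kappa$ is admissible, and its density \eqref{eq:liou} is $e^{(\kappa N-\kappa^2/2)/w}+o_P(1)$. This is the likelihood ratio of $\mathcal N(\kappa,w)$ to $\mathcal N(0,w)$, evaluated at $N$. The truncation at the end of the proof of Lemma~\ref{lem:flow} and the symmetrization in the proof of Theorem~\ref{thm:main} apply to it unchanged.
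\end{proof}

\subsection{The CW Counter Attack}

We now place the two methods of \cite{Rottmann} in this picture. An ideal counter attack measures the distance to the decision boundary.

\begin{proposition}\label{prop:cw}
\begin{enumerate}
\item[(i)] Let $Y$ be a Clarke stationary point of \eqref{eq:cw} for $x=X^-$, with $a=O_P(1)$ and an arbitrary, possibly random, confidence. If $P(f(Y)\ge0)\to1$, then $Y$ is $0$-efficient, and hence $\eps$-efficient for every $\eps>0$.
\item[(ii)] Draw $\eta$ independently from the law of $F$ given $F>0$, and let $Y$ be a point of $\{f\ge\eta\}$ nearest to $X^-$. Against this exactly optimal attack, the AUROC of the counter attack $D(y)=\dist(y,\{f\le0\})$ tends to $\frac12$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Stationarity implies $Y-X^-=s\zeta$, where $0\le s\le a/2$ and $\zeta$ lies in the Clarke gradient of $f$ at $Y$. So $\norm{Y-X^-}=O_P(1)$, and local linearity gives $\norm{\zeta-\nabla f(X^-)}=o_P(1)$. By \eqref{eq:lin} and \eqref{eq:gram}, both $\norm{Y-X^-}$ and $f(Y)-f(X^-)$ equal $s+o_P(1)$. Now apply \eqref{eq:dist}.

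(ii) The argument for \eqref{eq:dist} gives $D(X^+)=f(X^+)+o_P(1)$. Since $\norm{Y-X^-}=O_P(1)$, it also gives $D(Y)=\eta+o_P(1)$. These two variables have the same continuous limit law.
\end{proof}

Whether the best detector does better on nearly optimal attacks depends on the tail of $\nu$. Put $\Psi(t)=\int(1-e^{-t\lambda})\,d\nu(\lambda)$ for $t>0$.

\begin{lemma}\label{lem:tail}
If $q=0$, then $w(\eps)\to1/\int\lambda\,d\nu$ as $\eps\downarrow0$. If $\Psi(t)\sim\gamma\sqrt t$ as $t\downarrow0$ for some $\gamma>0$, then $q=0$ and $w(\eps)\sim32\eps/(\pi\gamma^2)$.
\end{lemma}

\begin{proof}
For a single atom the first claim is immediate. Otherwise $\eps\downarrow0$ corresponds to $\theta\to\infty$. The claim then follows by monotone convergence from $w=(\theta J_1)^2/\int\lambda\theta^2(\theta+\lambda)^{-2}d\nu$.

In the second case $q=\Psi(0+)=0$, and $\nu$ is not a single atom. For $k=1,2$, dominated convergence gives
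\[
1-\theta^kJ_k=\int_0^\infty s^{k-1}e^{-s}\,\Psi(s/\theta)\,ds\sim\gamma\,\Gamma(k+\tfrac12)\,\theta^{-1/2}.
\]
With $\delta=\frac14\gamma\sqrt{\pi/\theta}$, this says $\theta J_1=1-2\delta+o(\delta)$ and $\theta^2J_2=1-3\delta+o(\delta)$. By \eqref{eq:par}, $\eps(\theta)\sim\delta/2$ and $w\sim1/(\theta\delta)=16\delta/(\pi\gamma^2)$.
\end{proof}

\section{Application to Neural Networks}

We now evaluate the solution for networks with a fixed number $L$ of hidden layers,
\[
h^0=x,\qquad z^l=W_lh^{l-1}+\beta^l,\qquad h^l=\sigma(z^l),\qquad f=u\cdot h^L+\beta_0 .
\]
The activation is either the ReLU $\sigma(z)=\max\{z,0\}$, with $\sigma'(0):=0$, or \emph{smooth}, meaning $C^2$ with bounded $\sigma'$ and $\sigma''$. Let $D_l=\diag(\sigma'(z^l))$. The backpropagated vectors are $b^L=u$ and $b^{l-1}=W_l^TD_lb^l$. We consider the following conditions for $l=1,\dots,L$, with $C$ independent of $n$.
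\begin{itemize}
\item[(N1)] The weights are bounded: $\norm{W_l}\le C$ and $\norm u\le C$.
\item[(N2)] No single neuron is influential: $\norm{b^l(X)}_\infty=o_P(1)$.
\item[(N3)] For the ReLU, the gradient does not concentrate on neurons at their kink:
\[
\lim_{s\downarrow0}\limsup_n\E\sum_ib^l_i(X)^2\,\one\{|z^l_i(X)|\le s\}=0 .
\]
\end{itemize}
These conditions do not refer to how the weights were obtained.

\begin{lemma}\label{lem:net}
Under (N1)--(N3), the network is locally linear.
\end{lemma}

\begin{proof}
We use a layerwise telescoping as in \cite{BBC}. By (N1), $f$ and all $z^l$ are uniformly Lipschitz. Let $y,y'\in B(x,R)$. Let $\tilde D_l$ be the diagonal matrix of difference quotients of $\sigma$ between $z^l_i(y)$ and $z^l_i(y')$, with the entry $\sigma'(z^l_i(x))$ where these coincide. Then $f(y)-f(y')=u^T\tilde D_LW_L\cdots\tilde D_1W_1(y-y')$. With $b^l$ and $D_l$ taken at $x$, it follows that
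\[
f(y)-f(y')-b^0\cdot(y-y')=\sum_{l=1}^L(b^l)^T(\tilde D_l-D_l)\,W_l\tilde D_{l-1}\cdots\tilde D_1W_1(y-y').
\]
Fix $s>0$. For all but $O(R^2/s^2)$ indices $i$, both $z^l_i(y)$ and $z^l_i(y')$ are within $s$ of $z^l_i(x)$. For such an index, the entry of $\tilde D_l-D_l$ is $O(s)$ in the smooth case. For the ReLU it vanishes unless $|z^l_i(x)|\le s$. So for the ReLU,
\[
\omega_R(f,x)^2\le C'\sum_{l=1}^L\Big(\frac{R^2}{s^2}\norm{b^l}_\infty^2+\sum_i(b^l_i)^2\,\one\{|z^l_i|\le s\}\Big),
\]
and in the smooth case $s^2$ replaces the inner sum. Take expectations, let $n\to\infty$, and then let $s\downarrow0$.
\end{proof}

A \emph{random ReLU network} has widths $n_l\in[n/C,Cn]$ and independent centered Gaussian weights. Their variance is $1/n$ in $W_1$, $2/n_{l-1}$ in $W_l$ for $l\ge2$, and $2/n_L$ in $u$. The hidden biases are zero, and $\beta_0$ is chosen so that $f$ has mean zero under $\mu$. Both players know the weights. Let
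\[
K_1(\rho)=\frac{\sqrt{1-\rho^2}+\rho\,(\pi-\arccos\rho)}{\pi}
\]
be the arc-cosine kernel \cite{ChoSaul}, and let $K_L$ be its $L$-fold iterate.

\begin{theorem}\label{thm:nets}
Let $\Sigma=I$ and $m=0$. In each of the following cases Theorem~\ref{thm:main} applies with $\eps_\infty=0$.
\begin{enumerate}
\item[(a)] \emph{Smooth networks.} If $\sigma$ is smooth and (N1), (N2) and (A2) hold, then $\int\lambda\,d\nu<\infty$ and
\[
\sup_{\eps>0}A(\eps)=1-\frac1\pi\arcsin\frac1{v\int\lambda\,d\nu}<1 .
\]
\item[(b)] \emph{ReLU networks with one hidden layer.} Assume (N1), $\norm u_\infty\to0$ and (A2). Suppose that the biases $\beta^1_i$ are uniformly bounded, and that the rows of $W_1$ are unit vectors whose pairwise inner products are at most $\bar\rho<1$ in absolute value. Then $U=\lim_n\sum_iu_i^2e^{-(\beta^1_i)^2/2}$ exists and is positive, and
\[
1-A(\eps)\sim\frac{64\,\eps}{U^2v}\qquad(\eps\downarrow0).
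\]
\item[(c)] \emph{Random ReLU networks.} Conditions (A1) and (A2) hold in probability over the weights, meaning that every subsequence has a further subsequence along which they hold almost surely. The limit is determined by $\int e^{-t\lambda}d\nu=e^{-t}K_L'(e^{-t})$. We have $v=1-K_L(0)$ and
\[
1-A(\eps)\sim\frac{16\,\eps}{L^2v}\quad(\eps\downarrow0),\qquad
1+\eps_*=\frac1v\Big(\int_0^1K_L'(\rho)\log\frac1\rho\,d\rho\Big)^{1/2}.
\]
For $L=1$ this gives $\eps_*\approx0.121$. As $L\to\infty$, we have $16/(L^2v)\to32/(9\pi^2)$ and $1+\eps_*\asymp\sqrt L$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app}. Combined with Proposition~\ref{prop:cw}, the theorem settles the question about the confidence parameter for the networks in (b) and (c). For every $\delta>0$, a single detector has asymptotic AUROC at least $1-\delta$ against all successful stationary points of the CW objective with $a=O_P(1)$, however the confidence is chosen. It keeps this guarantee against every adaptive modification that wastes a sufficiently small fixed fraction of the norm. By (a), no such detector exists for smooth networks.

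\section{Conclusion \& Outlook}

We have computed the exact trade-off between the efficiency of an adaptive attack and its detectability. It depends on the classifier only through the mean and the spectrum of the logit. Once the attacker is free to choose the confidence, the distance to the decision boundary can be made uninformative. What still exposes a nearly optimal attack is its use of the rough part of the gradient, which the kinks of the ReLU supply.

Our results are asymptotic in the dimension at fixed depth, and the optimality of the detector is proved for two classes, Gaussian data and the $\ell_2$ norm. We have not tested (N1)--(N3) on networks trained on images. Rates of convergence, and the exact value of the game for several classes and for $p\ne2$, remain open.

\appendix

\section{Additional Theoretical Considerations}\label{app}

In Appendices~\ref{app:ab} and~\ref{app:c} we take $\Sigma=I$ and write $X_t=e^{-t}X+\sqrt{1-e^{-2t}}\,\xi$. The Hermite expansion gives
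\begin{equation}\label{eq:laplace}
\int e^{-t\lambda}d\nu_n=\E[\nabla f\cdot\nabla P_tf]=e^{-t}\,\E[\nabla f(X)\cdot\nabla f(X_t)].
\end{equation}
If $m=0$ and $\Psi(t)\sim\gamma\sqrt t$, then Lemma~\ref{lem:tail} and \eqref{eq:value} give
\begin{equation}\label{eq:slope}
1-A(\eps)\sim\frac{32\,\eps}{\pi^2\gamma^2v}.
\end{equation}

\subsection{Smooth Networks and One Hidden Layer}\label{app:ab}

\begin{proof}[Proof of Theorem~\ref{thm:nets}(a)]
Lemma~\ref{lem:net} gives (A1). By the chain rule,
\[
\nabla^2f=\sum_{l=1}^L\Big(\frac{\partial z^l}{\partial x}\Big)^T\diag\big(\sigma''(z^l_i)\,b^l_i\big)\,\frac{\partial z^l}{\partial x}.
\]
By (N1), its Frobenius norm is uniformly bounded. Hence $\int\lambda\,d\nu_n=\E(Hf)^2=\E\norm{\nabla f}^2+\E\norm{\nabla^2f}_F^2$ is bounded. This implies $\int\lambda\,d\nu<\infty$ and $q=0$. The value $A(\eps)$ is nonincreasing, because the attacker's set of strategies grows with $\eps$. Lemma~\ref{lem:tail} and \eqref{eq:value}, which also holds for $w=v$, complete the proof.
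\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nets}(b)]
Here $b^1=u$, and each $z^1_i(X)$ is Gaussian with unit variance. So (N2) and (N3) hold, and with them (A1). Write $\beta_i=\beta_i^1$, let $\rho_{ij}$ be the inner product of rows $i$ and $j$, and put $\Delta_i=\one\{z^1_i(X)>0\}-\one\{z^1_i(X_t)>0\}$. By \eqref{eq:laplace}, uniformly in $n$,
\[
\int(1-e^{-t\lambda})\,d\nu_n=\tfrac12\E\norm{\nabla f(X)-\nabla f(X_t)}^2+O(t)=\tfrac12\sum_{i,j}u_iu_j\rho_{ij}\,\E[\Delta_i\Delta_j]+O(t).
\]
Let $s_{ik}\in[-1,1]$ be the normalized Hermite coefficients of $z\mapsto\one\{z+\beta_i>0\}$. Then
\[
\E[\Delta_i\Delta_j]=2\sum_{k\ge1}s_{ik}s_{jk}\,\rho_{ij}^k\,(1-e^{-kt}).
\]
The symmetric matrix with entries $\rho_{ij}^{k+1}\one\{i\ne j\}$ has absolute row sums at most $\bar\rho^{\,k-1}\sum_j\rho_{ij}^2\le C^2\bar\rho^{\,k-1}$, and this bounds its norm. So the terms with $i\ne j$ contribute at most $tC^2\norm u^2\sum_kk\bar\rho^{\,k-1}=O(t)$.

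For the diagonal terms, $\E\Delta_i^2$ is the probability that $|z^1_i(X)+z^1_i(X_t)|<|z^1_i(X)-z^1_i(X_t)|$. The sum and the difference are independent, with laws $\mathcal N(2\beta_i,2+2e^{-t})$ and $\mathcal N(0,2-2e^{-t})$. Hence $\E\Delta_i^2\sim e^{-\beta_i^2/2}\sqrt{2t}/\pi$ as $t\downarrow0$, uniformly for bounded $\beta_i$.

It follows that $\Psi(t)/\sqrt t\to U/(\sqrt2\,\pi)$ for every subsequential limit $U$ of $\sum_iu_i^2e^{-\beta_i^2/2}$. So this limit is unique. It is positive because $C^2\norm u^2\ge\E\norm{\nabla f}^2\to1$. Now apply \eqref{eq:slope}.
\end{proof}

\subsection{Random ReLU Networks}\label{app:c}

\begin{proof}[Proof of Theorem~\ref{thm:nets}(c)]
The first two steps are a standard Gaussian conditioning argument, cf.\ \cite{Arora,MW}. In these steps, probabilities refer to the weights and the inputs together. Condition (N1) holds outside an event of exponentially small probability.

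\emph{Forward pass.} Fix $t>0$, and put $\rho_0=e^{-t}$ and $\rho_l=K_1(\rho_{l-1})$. Given the previous layers, the pairs $(z^l_i(X),z^l_i(X_t))$ are i.i.d.\ centered Gaussian. By induction and the law of large numbers, their empirical law converges in probability to that of a standard normal pair $(Z,Z')$ with correlation $\rho_{l-1}$. For this pair,
\[
2P(Z>0,Z'>0)=1-\tfrac1\pi\arccos\rho_{l-1}=K_1'(\rho_{l-1}).
\]

\emph{Backward pass.} Let $\mathcal F$ be generated by $X$, $X_t$ and all $z^l$ at these two points. Let $\Pi_l$ be the orthogonal projection onto the span of $h^{l-1}(X)$ and $h^{l-1}(X_t)$. With independent copies $W_l'$ of the weights, put $\tilde W_l=W_l(I-\Pi_l)+W_l'\Pi_l$. The two forward passes see $W_l$ only through $W_l\Pi_l$. Therefore the $\tilde W_l$ have the law of the $W_l$ and are independent of each other, of $u$ and of $\mathcal F$.

At either point, $g^l=D_lb^l$ is determined by $\mathcal F$, $u$ and $\tilde W_{l+1},\dots,\tilde W_L$. The difference $b^{l-1}-\tilde W_l^Tg^l=\Pi_l(W_l-W_l')^Tg^l$ has the form $Mu$, where $M$ is independent of $u$, has rank at most two and has norm $O_P(1)$. The difference is thus $o_P(1)$ in Euclidean norm.

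Let $Q_l$ be the Gram matrix of $g^l(X)$ and $g^l(X_t)$, and let $Q_{L+1}$ have all four entries equal to one. Up to errors of norm $o_P(1)$, the vectors $b^l(X)$ and $b^l(X_t)$ then have coordinate pairs that are i.i.d.\ $\mathcal N(0,2Q_{l+1}/n_l)$ given $\mathcal F$ and $Q_{l+1}$, for $1\le l\le L$. For $l=0$ the covariance is $Q_1/n$. By downward induction and the law of large numbers, we obtain in probability
\[
(Q_l)_{11},(Q_l)_{22}\to1,\qquad(Q_l)_{12}\to\prod_{j=l}^LK_1'(\rho_{j-1}),
\]
\[
\norm{b^l(X)}_\infty\to0,\qquad\sum_ib^l_i(X)^2\,\one\{|z^l_i(X)|\le s\}\to2P(|Z|\le s).
\]
The step $l=0$ gives $\norm{\nabla f(X)}^2\to1$ and $\nabla f(X)\cdot\nabla f(X_t)\to K_L'(e^{-t})$.

\emph{The spectrum.} Under (N1) all these quantities are bounded, so their conditional expectations given the weights converge in probability. Along a further subsequence they converge almost surely for all rational $s,t>0$. This gives (N2) and (N3), and hence (A1). Polynomials in $e^{-\lambda}$ are dense in $C[1,\infty]$, so \eqref{eq:laplace} gives $\nu_n\to\nu$ with the stated Laplace transform. Integrating this transform against $dt$ and $t\,dt$ yields the formulas for $v$ and $\eps_*$.

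Write $\rho_l=\cos\vartheta_l$ with $\vartheta_0=\vartheta\in(0,\pi/2]$. The recursion, studied for example in \cite{Hayou}, reads
\[
\cos\vartheta_{l+1}=\cos\vartheta_l+\frac{\sin\vartheta_l-\vartheta_l\cos\vartheta_l}{\pi}.
\]
It implies $0<\vartheta_{l+1}<\vartheta_l$ and
\begin{equation}\label{eq:angle}
\vartheta_{l+1}=\vartheta_l-\frac{\vartheta_l^2}{3\pi}+O(\vartheta_l^3).
\end{equation}
Moreover $K_L'(\cos\vartheta)=\prod_{l<L}(1-\vartheta_l/\pi)$. For $\cos\vartheta=e^{-t}$ and $t\downarrow0$, each $\vartheta_l\sim\sqrt{2t}$. Hence $\Psi(t)\sim L\sqrt{2t}/\pi$. In particular $q=0$, and \eqref{eq:slope} gives $1-A(\eps)\sim16\eps/(L^2v)$.

\emph{Dependence on the depth.} For $L=1$ we have $v=1-1/\pi$ and $\int_0^1K_1'(\rho)\log(1/\rho)\,d\rho=1-(2-\log2)/\pi$. This gives $\eps_*\approx0.121$.

The increment $1/\vartheta_{l+1}-1/\vartheta_l$ is a positive continuous function of $\vartheta_l\in(0,\pi/2]$. By \eqref{eq:angle} it tends to $1/(3\pi)$ at zero. Therefore $\vartheta_l\asymp\vartheta/(1+l\vartheta)$ uniformly in $l$ and $\vartheta$, and $l\vartheta_l\to3\pi$. Taking $\vartheta=\pi/2$ gives $v=1-\cos\vartheta_L\sim9\pi^2/(2L^2)$.

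By \eqref{eq:angle} again, $\log(1-\vartheta_l/\pi)=3\log(\vartheta_{l+1}/\vartheta_l)+O(\vartheta_l^2)$, and $\sum_l\vartheta_l^2$ is uniformly bounded. Thus $K_L'(\cos\vartheta)\asymp(1+L\vartheta)^{-3}$, and
\[
\int_0^1K_L'(\rho)\log\frac1\rho\,d\rho\asymp\int_0^{\pi/2}\frac{\sin\vartheta\,\log(1/\cos\vartheta)}{(1+L\vartheta)^3}\,d\vartheta\asymp L^{-3},
\]
because $\vartheta^{-3}\sin\vartheta\,\log(1/\cos\vartheta)$ is integrable. Hence $1+\eps_*\asymp L^2\cdot L^{-3/2}=\sqrt L$.
\end{proof}

\subsection{Other Data, Other Norms and Several Classes}\label{app:ext}

For random networks, the guarantee of the detector needs neither Gaussian data nor the Euclidean norm. We keep the function $S$ defined with $\Sigma=I$.

\begin{proposition}
Let $f$ be a random ReLU network, $0<\eps<\eps_*$ and $2\le p\le\infty$. Let $x$ be any input with $\norm x=\sqrt n$ that is independent of the weights. Then $(S(x),N(x))\to(S_\infty,N_\infty)$ in law, with the weights random. Moreover, $S(Y)\le S(x)+o_P(1)$ for every $Y$ with $f(x)\le f(Y)=O_P(1)$ and
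\[
\norm{Y-x}_p\le(1+\eps)\,\dist_p\big(x,\{f\ge f(Y)\}\big).
\]
\end{proposition}

\begin{proof}
The law of $W_1$ is invariant under rotations of the input space, and $G,S,N$ rotate together with $f$. For statements invariant under rotations we may therefore take $x=\sqrt nX/\norm X$, so that $\norm{x-X}=O_P(1)$. The derivatives of $f$ and $G$ at $X$ in the direction $X/\norm X$ have the form $u\cdot y$, with $y$ independent of $u$ and $\norm y=O_P(1)$. They are thus $o_P(1)$. By \eqref{eq:lin}, the values of $S$ and $N$ at $x$ and at $X$ differ by $o_P(1)$, which proves the first claim. Local linearity also shows that $\omega_R(f,x)$, $\omega_R(G,x)$ and the radial derivatives at $x$ are $o_P(1)$, and that \eqref{eq:gram} holds at $x$ in probability.

Now fix $x$. The components of $\nabla f(x)$ and $\nabla G(x)$ orthogonal to $x$ each have a uniformly distributed direction in $x^\perp$. Such a direction is within Euclidean distance $o_P(1)$ of a vector with law $\mathcal N(0,I/n)$. Let $p'\le2$ be the exponent dual to $p$, and put $d_n=n^{1/2-1/p}(\E|Z|^{p'})^{1/p'}$ with $Z\sim\mathcal N(0,1)$. The inequality $\norm\cdot_{p'}\le n^{1/2-1/p}\norm\cdot$ and the law of large numbers give, in probability,
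\[
\norm{\nabla f(x)}_{p'}/d_n\to1,\qquad\norm{\nabla G(x)}_{p'}/d_n\to\sqrt{J_2}.
\]
The norm $d_n\norm\cdot_p$ dominates a fixed multiple of the Euclidean norm, so \eqref{eq:lin} holds on its bounded balls. The proofs of \eqref{eq:dist} and Lemma~\ref{lem:mono} now apply to this norm, with H\"older's inequality and its equality case in place of Cauchy--Schwarz.
\end{proof}

Finally, return to Gaussian data and the $\ell_2$ norm, and consider a fixed number of classes with logits $Z_j$. Suppose that each margin $f^{ji}=Z_j-Z_i$ satisfies (A1) and (A2) after rescaling, with $q=0$ and $\int\lambda\,d\nu=\infty$. For small $\eps>0$ let $S^{ji}$ be its detector. We flag an input of predicted class $j$ if $S^{ji}\le0$ for some $i\ne j$.

Let an untargeted attack move $X$ from class $i$ to class $j$ with margin $\eta=f^{ji}(Y)=O_P(1)$. Suppose that its norm is within a factor $1+\eps$ of the distance from $X$ to $\{\max_{k\ne i}f^{ki}\ge\eta\}$. That set contains $\{f^{ji}\ge\eta\}$, so \eqref{eq:eff} holds for $f^{ji}$. On this event, Lemma~\ref{lem:mono} gives $S^{ji}(Y)\le S^{ji}(X)+o_P(1)$. Up to events of vanishing probability, a missed attack or a false alarm therefore requires that some $S^{ji}(X)$ and $f^{ji}(X)$ differ in sign. By \eqref{eq:law} and Lemma~\ref{lem:tail}, the limiting probability of this tends to zero as $\eps\downarrow0$.

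\end{document}
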